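\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm,top=2cm,bottom=2.5cm]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\MZ}{\mathcal{M}_{\mathbb{Z}}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\Nats}{\mathbb{N}}
\newcommand{\voc}{\mathsf{voc}}
\renewcommand{\phi}{\varphi}
\renewcommand{\models}{\Vdash}

\title{A short proof that Craig Interpolation fails for \\ Propositional Dynamic Logic without tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Gattinger recently proved that the test-free fragment of Propositional Dynamic Logic (PDL) lacks Craig Interpolation.
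  We give a shorter proof, with a new counterexample that again needs only one atomic program and its Kleene star.
  The countermodel is the line of integers, where a step goes left, goes right or stays put.
  In this model every test-free formula in the common vocabulary defines a finite or cofinite set, while an interpolant would have to define a half-line.

  The same model shows that test-free PDL lacks the Beth property, and that interpolation still fails if we add converse and intersection of programs or restrict to reflexive symmetric frames.
\end{abstract}

\section{Introduction}

Propositional Dynamic Logic (PDL)~\cite{FL79} has a modality $[\alpha]$ for each regular program $\alpha$.
Programs may inspect the current state by means of tests.
For instance, $[(q?;a)^*]p$ says that $p$ is true now and remains true as long as we only take $a$-steps out of $q$-states.

A logic has Craig Interpolation if each valid implication $\phi \to \psi$ can be split into valid implications $\phi \to \theta$ and $\theta \to \psi$, where $\theta$ is built from symbols common to $\phi$ and $\psi$.
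Borzechowski et al.~\cite{Bor26} proved this property for PDL.
Gattinger~\cite{Gat26} then showed that it is lost when tests are removed from the language.

This note gives a simpler proof of Gattinger's theorem.
The difficulty is that test-free programs such as $(a;a)^*$ can count steps, and a countermodel has to make this ability useless.
We do so by making the relation reflexive and any two states mutually reachable.
Then every starred program denotes the universal relation, and all other programs see only a bounded distance.

Section~\ref{sec:related} compares our argument with earlier ones and Section~\ref{sec:basics} fixes notation.
The proof itself starts in Section~\ref{sec:overview} with the counterexample.
We compute the test-free programs on the integer line in Section~\ref{sec:distances} and reach the theorem in Section~\ref{sec:model}, followed by some variations.
Section~\ref{sec:methodology} comments on how the proof arose.

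\section{Related Work}\label{sec:related}

The theorem is due to Gattinger~\cite{Gat26}, and we keep his overall plan: two jointly unsatisfiable sets of formulas, and one model in which no test-free formula in the common vocabulary separates them.
Our set $\Gamma_1$ is a variant of his, where a private letter also carries an invariant.
His model consists of two infinite chains and two further states.
To analyse it he describes programs by their execution lengths, proves that the chains are bisimilar, and matches up the states reachable in $n$ steps by a case distinction on $n$ and the modal depth~\cite[Lemmas~12, 13, 16 and~17]{Gat26}.
Our Lemmas~\ref{l:radius} and~\ref{l:constant} replace all of these steps.

That tests add expressive power to PDL was shown by Berman and Paterson~\cite{BP81}.
The Beth property, and with it interpolation, was refuted for temporal logics with ``next'' by Maksimova~\cite{Mak91} and for common knowledge by Studer~\cite{Stu09}.

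Our ingredients are familiar from other settings.
The validity below is a form of circular assume-guarantee reasoning~\cite{MC81,McM99}.
Long connected models, on which common knowledge has a constant truth value, are used to separate epistemic languages in~\cite{BMS99} and~\cite[Chapter~8]{DHK07}.
Finite and cofinite sets are a standard tool in modal incompleteness proofs, see for example~\cite{Ben78}.
The proofs below do not depend on any of the cited results.

\section{Basics}\label{sec:basics}

Our notation follows~\cite{Gat26}.

\begin{definition}
  With $p$ ranging over proposition letters and $a$ over atomic programs, formulas and programs are generated by
  \[
    \phi ::= \bot \mid p \mid \lnot\phi \mid \phi\land\phi \mid [\alpha]\phi
    \qquad\qquad
    \alpha ::= a \mid \phi? \mid \alpha\cup\alpha \mid \alpha;\alpha \mid \alpha^* .
  \]
  We use the standard Boolean abbreviations and write $\langle\alpha\rangle$ for $\lnot[\alpha]\lnot$.
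  Expressions generated without the clause $\phi?$ are \emph{test-free}.
  We write $\voc(\cdot)$ for the set of letters and atomic programs in a formula or a set of formulas.
\end{definition}

\begin{definition}
  A \emph{frame} is a set $W$ with a relation $R_a \subseteq W^2$ for each atomic program $a$.
  A \emph{model} $\M$ adds a set $V(p) \subseteq W$ for each letter $p$.
  We put $x \models p$ iff $x \in V(p)$, read the Boolean connectives classically, and put $x \models [\alpha]\phi$ iff $y \models \phi$ whenever $(x,y) \in R_\alpha$.
  Here $\cup$, $;$ and $^*$ denote union, composition and reflexive transitive closure of relations, and $R_{\phi?} = \{(x,x) \mid x \models \phi\}$.
  \emph{Valid} means true at all states of all models.
\end{definition}

\begin{definition}
  Given finite sets of formulas $\Gamma_1$ and $\Gamma_2$, an \emph{interpolant} for $\bigwedge\Gamma_1 \to \lnot\bigwedge\Gamma_2$ is a formula $\theta$ with $\voc(\theta) \subseteq \voc(\Gamma_1)\cap\voc(\Gamma_2)$ such that $\bigwedge\Gamma_1 \to \theta$ and $\theta \to \lnot\bigwedge\Gamma_2$ are valid.
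\end{definition}

\section{Counterexample and Overview}\label{sec:overview}

From now on let
\begin{align*}
  \Gamma_1 &:= \{\, s,\ [a^*]\big(s \to (p \land (q \to [a]s))\big) \,\}, \\
  \Gamma_2 &:= \{\, t,\ [a^*]\big(t \to (q \land (p \to [a]t))\big),\ \langle a^*\rangle\lnot p \,\}.
\end{align*}
These sets have $\{a,p,q\}$ as their common vocabulary.
Informally, $s$ guarantees $p$ and persists while $q$ holds, and $t$ guarantees $q$ and persists while $p$ holds.
The argument has three steps.
\begin{enumerate}
\item[(1)] The implication $\bigwedge\Gamma_1 \to \lnot\bigwedge\Gamma_2$ is valid. (Lemma~\ref{l:valid})
\item[(2)] In a model on $\Ints$, the set $\Gamma_1$ holds at all $x \leq 0$ and $\Gamma_2$ holds at all $x \geq 1$. (Lemma~\ref{l:sat})
\item[(3)] In that model no test-free $\{a,p,q\}$-formula tells the far left from the far right. (Lemma~\ref{l:constant})
\end{enumerate}

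\begin{lemma}\label{l:valid}
  The implication $\bigwedge\Gamma_1 \to \lnot\bigwedge\Gamma_2$ is valid.
\end{lemma}
\begin{proof}
  Suppose $w$ satisfies $\Gamma_1 \cup \Gamma_2$.
  If a state $a^*$-reachable from $w$ satisfies $s \land t$, then it satisfies $p \land q$, and therefore $[a]s \land [a]t$.
  Since $w \models s \land t$, it follows by induction that all states $a^*$-reachable from $w$ satisfy $s \land t$, and hence $p$.
  This contradicts $w \models \langle a^*\rangle\lnot p$.
\end{proof}

\section{Test-free Programs and Distances}\label{sec:distances}

\begin{definition}
  For $d \in \{1,2,\ldots\} \cup \{\infty\}$ let $D_d := \{(x,y) \in \Ints^2 \mid |x-y| \leq d\}$.
  The \emph{line} is the frame on $\Ints$ in which every atomic program denotes $D_1$.
\end{definition}

\begin{lemma}\label{l:radius}
  On the line, every test-free program denotes $D_d$ for some $d \in \{1,2,\ldots\} \cup \{\infty\}$.
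\end{lemma}
\begin{proof}
  Atomic programs denote $D_1$, and these relations are closed under the three operations:
  \[
    D_d \cup D_e = D_{\max(d,e)}, \qquad
    D_d \mathbin{;} D_e = D_{d+e}, \qquad
    D_d^* = D_\infty .
  \]
  The last equation holds because $D_d \supseteq D_1$ and any two integers are joined by unit steps.
\end{proof}

\section{Countermodel and Proofs}\label{sec:model}

\begin{definition}
  The model $\MZ$, drawn in Figure~\ref{fig:model}, is the line with the valuation
  \[
    V(p) := \Ints \setminus \{1\}, \quad
    V(q) := \Ints \setminus \{0\}, \quad
    V(s) := \{x \mid x \leq 0\}, \quad
    V(t) := \{x \mid x \geq 1\}.
  \]
  All other letters are false everywhere.
\end{definition}

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[>=stealth, x=1.6cm,
      st/.style={draw, circle, minimum size=7.5mm, inner sep=0pt, font=\small}]
    \node (n0) at (0,0) {$\cdots$};
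    \node[st, fill=blue!10, label=below:{$s\,p\,q$}] (n1) at (1,0) {$-2$};
    \node[st, fill=blue!10, label=below:{$s\,p\,q$}] (n2) at (2,0) {$-1$};
    \node[st, fill=blue!10, label=below:{$s\,p$}]    (n3) at (3,0) {$0$};
    \node[st, fill=red!10,  label=below:{$t\,q$}]    (n4) at (4,0) {$1$};
    \node[st, fill=red!10,  label=below:{$t\,p\,q$}] (n5) at (5,0) {$2$};
    \node[st, fill=red!10,  label=below:{$t\,p\,q$}] (n6) at (6,0) {$3$};
    \node (n7) at (7,0) {$\cdots$};
    \foreach \i/\j in {0/1,1/2,2/3,3/4,4/5,5/6,6/7} { \draw[<->] (n\i) -- (n\j); }
    \foreach \i in {1,...,6} { \path (n\i) edge[loop above] (n\i); }
  \end{tikzpicture}
  \caption{The model $\MZ$. The left half satisfies $\Gamma_1$ and the right half satisfies $\Gamma_2$.}\label{fig:model}
\end{figure}

\begin{lemma}\label{l:sat}
  In $\MZ$ we have $x \models \Gamma_1$ for all $x \leq 0$ and $x \models \Gamma_2$ for all $x \geq 1$.
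\end{lemma}
\begin{proof}
  Every $s$-state satisfies $p$.
  If it also satisfies $q$, then it is at most $-1$, so its successors satisfy $s$.
  Symmetrically, every $t$-state satisfies $q$.
  If it also satisfies $p$, then it is at least $2$, so its successors satisfy $t$.
  Thus the two $[a^*]$-formulas hold everywhere.
  So does $\langle a^*\rangle\lnot p$, since every state can reach $1$.
  The remaining formulas $s$ and $t$ hold where required by definition.
\end{proof}

\begin{lemma}\label{l:constant}
  For each test-free $\phi$ with $\voc(\phi) \subseteq \{a,p,q\}$ there is a $k \in \Nats$ such that in $\MZ$ all states $x$ with $|x| > k$ give $\phi$ the same truth value.
\end{lemma}
\begin{proof}
  We use induction on $\phi$.
  For $\bot$, $p$ and $q$ take $k=1$.
  For a negation keep $k$, and for a conjunction take the larger of the two values.
  For $[\alpha]\psi$, let $k$ work for $\psi$ and let $R_\alpha = D_d$ by Lemma~\ref{l:radius}.
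  If $d = \infty$, then $[\alpha]\psi$ has the same truth value everywhere.
  Otherwise $k+d$ works: a state $x$ with $|x| > k+d$ has $\alpha$-successors, and each such successor $y$ has $|y| > k$.
  So the value of $[\alpha]\psi$ at $x$ is the common value of $\psi$ on $\{y \mid |y| > k\}$.
\end{proof}

\begin{theorem}\label{t:main}
  Craig Interpolation fails for test-free PDL: the valid test-free implication $\bigwedge\Gamma_1 \to \lnot\bigwedge\Gamma_2$ has no test-free interpolant.
\end{theorem}
\begin{proof}
  Validity is Lemma~\ref{l:valid}.
  By Lemma~\ref{l:sat}, any interpolant is true in $\MZ$ at all $x \leq 0$ and false at all $x \geq 1$.
  By Lemma~\ref{l:constant} it cannot be test-free.
\end{proof}

This completes the proof.
Since $\Gamma_1$ and $\Gamma_2$ contain no modalities besides $[a]$ and $[a^*]$, we also recover Gattinger's observation that interpolation fails in every test-free fragment containing these two modalities and the Boolean connectives.
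We close the section with four variations.

\begin{remark}[One common letter]\upshape
  The example in~\cite{Gat26} uses three letters, only one of them common, and ours can be brought into the same form.
  Substitute $[a][a]\langle a\rangle q$ for $p$ in both sets, which preserves Lemma~\ref{l:valid}.
  In the model change $V(q)$ to $\Ints \setminus \{0,2,3,4\}$ and $V(t)$ to $\{x \mid x \geq 5\}$.
  Now $\langle a\rangle q$ fails only at $3$, so the substituted formula fails exactly at $1,\ldots,5$.
  The proof of Lemma~\ref{l:sat}, with ``at least $6$'' in place of ``at least $2$'', gives the new $\Gamma_1$ at all $x \leq 0$ and the new $\Gamma_2$ at all $x \geq 5$.
  Lemma~\ref{l:constant} holds with $k=4$ in the base case, so again there is no test-free interpolant.
\end{remark}

\begin{remark}[More operators, fewer frames]\upshape
  Each $D_d$ is its own converse, and $D_d \cap D_e = D_{\min(d,e)}$.
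  Hence Lemma~\ref{l:radius}, and with it Theorem~\ref{t:main}, remains true when test-free programs may also use converse and intersection.
  Moreover, the two implications defining an interpolant were only used in $\MZ$.
  So the theorem also holds for validity over any class of frames containing the line, such as the reflexive symmetric frames.
\end{remark}

\begin{remark}[The Beth property]\upshape
  Consider the test-free formula
  \[
    \delta(s) := [a^*]\big(s \to (p \land (q \to [a]s))\big)
    \land [a^*]\big(\lnot s \to (q \land (p \to [a]\lnot s))\big)
    \land \langle a^*\rangle\lnot p .
  \]
  Lemma~\ref{l:valid} with $\lnot s'$ substituted for $t$ shows that $\delta(s) \land \delta(s') \land s \land \lnot s'$ is unsatisfiable.
  By symmetry $(\delta(s) \land \delta(s')) \to (s \leftrightarrow s')$ is valid, so $\delta(s)$ defines $s$ implicitly.
  In $\MZ$ the letter $t$ is equivalent to $\lnot s$, so $\delta(s)$ holds everywhere by the proof of Lemma~\ref{l:sat}.
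  But by Lemma~\ref{l:constant} no test-free $\{a,p,q\}$-formula is equivalent to $s$ in $\MZ$.
  Thus $s$ has no explicit test-free definition, and the Beth property fails in both its local and its global form.
\end{remark}

\begin{remark}[An interpolant with a test]\upshape
  In full PDL the formula $\theta := [(q?;a)^*]p$ is an interpolant for our example.
  Indeed, starting from a state satisfying $\Gamma_1$, each step of $q?;a$ preserves $s$, so $\bigwedge\Gamma_1 \to \theta$ is valid.
  Since $\theta \to (p \land (q \to [a]\theta))$ is valid, Lemma~\ref{l:valid} with $\theta$ substituted for $s$ shows that $\theta \to \lnot\bigwedge\Gamma_2$ is valid too.
  By Theorem~\ref{t:main} no test-free formula is equivalent to $\theta$.
  (Such a formula could be taken to have vocabulary within $\{a,p,q\}$, by replacing other letters with $\bot$ and other atomic programs with $a$.)
  This reproves the theorem of Berman and Paterson~\cite{BP81} that PDL is less expressive without tests.
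\end{remark}

\section{Methodology}\label{sec:methodology}

The proof was obtained from that of~\cite{Gat26} by choosing the frame first and the formulas second.
The line was chosen to make Lemma~\ref{l:radius} true.
Gattinger's second set makes a letter spread backwards along all edges, so on the line that letter could only be true everywhere or nowhere.
It was therefore replaced by a mirror image of the first set, together with one reachability formula.

This note, including its proofs, was written by a language model.
In contrast to~\cite{Gat26}, it has not been formalized in Lean.

\renewcommand{\refname}{Bibliography}
\begin{thebibliography}{McM99x}

\bibitem[Ben78]{Ben78}
Johan van Benthem.
Two simple incomplete modal logics.
\emph{Theoria} 44(1), 25--37, 1978.

\bibitem[BMS99]{BMS99}
Alexandru Baltag, Lawrence S. Moss and S{\l}awomir Solecki.
The logic of public announcements, common knowledge, and private suspicions.
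Report SEN-R9922, CWI, Amsterdam, 1999.

\bibitem[Bor+26]{Bor26}
Manfred Borzechowski, Malvin Gattinger, Helle Hvid Hansen, Revantha Ramanayake, Francisco Trucco Dalmas and Yde Venema.
Propositional Dynamic Logic has Craig Interpolation: a tableau-based proof.
\emph{Logical Methods in Computer Science}, accepted, 2026.
\url{https://arxiv.org/abs/2503.13276}.

\bibitem[BP81]{BP81}
Francine Berman and Michael Paterson.
Propositional dynamic logic is weaker without tests.
\emph{Theoretical Computer Science} 16(3), 321--328, 1981.

\bibitem[DHK07]{DHK07}
Hans van Ditmarsch, Wiebe van der Hoek and Barteld Kooi.
\emph{Dynamic Epistemic Logic}.
Synthese Library 337, Springer, 2007.

\bibitem[FL79]{FL79}
Michael J. Fischer and Richard E. Ladner.
Propositional dynamic logic of regular programs.
\emph{Journal of Computer and System Sciences} 18(2), 194--211, 1979.

\bibitem[Gat26]{Gat26}
Malvin Gattinger.
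Propositional Dynamic Logic without tests does not have Craig Interpolation.
2026.
\url{https://arxiv.org/abs/2611.16759}.

\bibitem[Mak91]{Mak91}
Larisa Maksimova.
Temporal logics of ``the next'' do not have the Beth property.
\emph{Journal of Applied Non-Classical Logics} 1(1), 73--76, 1991.

\bibitem[MC81]{MC81}
Jayadev Misra and K. Mani Chandy.
Proofs of networks of processes.
\emph{IEEE Transactions on Software Engineering} SE-7(4), 417--426, 1981.

\bibitem[McM99]{McM99}
Kenneth L. McMillan.
Circular compositional reasoning about liveness.
In \emph{Correct Hardware Design and Verification Methods}, Lecture Notes in Computer Science 1703, Springer, 1999.

\bibitem[Stu09]{Stu09}
Thomas Studer.
Common knowledge does not have the Beth property.
\emph{Information Processing Letters} 109(12), 611--614, 2009.

\end{thebibliography}

\end{document}
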